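\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{How many clusters does a Kohonen network find?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limit of the one-dimensional Kohonen algorithm with $N$ neurons, when the winner is updated together with $s$ neurons on each side. The limit has $N$ distinct weights, but we prove that the number of clusters needed to hold any fixed fraction of the data is of order $\min(N,N^2/s^2)$. This holds for all $N\ge 2s+2$ and every smooth positive log-concave density on a compact interval. When $N/s$ is large it holds without log-concavity, for every ordered equilibrium. There is thus a transition at $s\approx\sqrt N$. We find the asymptotic masses of the individual clusters below, at and above the transition, in terms of the Poisson kernel of a strip. Above it the weights condense on the vertices of polygons of largest area inscribed in the Lorenz curve of the data, and most clusters are exponentially small.
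\end{abstract}

\section{Introduction}

Whoever classifies data with a Kohonen network \cite{K} has to choose the number $N$ of neurons and the radius $s$ of the neighborhood. It is usually understood that $N$ fixes the number of classes and that $s$ serves to put them in order. A large radius helps the ordering \cite{EOS}, and its price is thought to be a contraction of the weights away from the ends of the data interval.

Bianchi, Calogero and Tirozzi \cite{BCT} examined this choice numerically, in view of the classification of genes. They keep $s$ constant during the learning and find that it has to grow with $N$. Their best pairs $(N,s)$ are $(10,1)$, $(30,2)$ and $(50,3)$. Their tables also contain a curious detail. For uniform data the deviation of the weights from the regular grid does not decrease steadily as one moves inward: it is large for the first weight, small for the second and larger again for the third. They attribute the behavior of the third weight to an error propagating from the boundary. We ask how far this disturbance travels when $s$ grows with $N$, and how many of the $N$ clusters survive it.

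The disturbance turns out to be a wave of period $s+\frac12$ which travels through about $s^2$ neurons. When $s$ reaches $\sqrt N$ it fills the network. For larger $s$ the data are confined to the clusters on its crests, and only about $(N/s)^2$ clusters are really used. In particular, if $s$ is a fixed fraction of $N$, a bounded number of clusters holds $99\%$ of the data, however many neurons there are.

Section 2 explains the mechanism, recalls what was known, and states and proves the theorems. Section 3 works out two examples, one of which accounts for the tables of \cite{BCT}. Section 4 draws the consequences for classification and Section 5 concludes.

\section{The clusters of the Kohonen network}

\subsection{An intuitive picture}

Suppose that the data are uniform, and put $m=s+\frac12$. At equilibrium each weight is the midpoint of the two cluster boundaries at distance $m$ from it along the network. Each boundary is the midpoint of the two weights at distance $\frac12$. The equilibrium is therefore a harmonic function for a random walk with steps $\pm m\pm\frac12$.

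This walk needs about $(N/m)^2$ steps to reach an end of the network. The long steps $\pm m$ do not change its position modulo $m$, and in that time the short steps move it by about $N/m$. If $N/m\gg m$ the walk forgets its position modulo $m$, and the weights vary smoothly. If $N/m\ll m$ it does not. Then two nearby neurons have almost the same weight, unless they need different numbers of long steps to leave the network. The weights form a staircase with about $N/m$ risers, each about $N/m$ neurons wide, and only the neurons on the risers have appreciable clusters.

For other densities the equations are nonlinear. Most of our work consists in showing that the picture is unchanged.

\subsection{Exact definitions}

Throughout, $f$ is a strictly positive probability density of class $C^4$ on $[0,1]$, and $F$ is its distribution function. The letters $C,c$ denote positive constants which depend only on $f$ and may change from line to line. We take integers $s\ge1$ and $N\ge2s+2$, and put
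\[
m=s+\tfrac12,\qquad L=\frac{N-1}{m}\ge2,\qquad x_t=\frac{t-1}{N-1}.
\]
The data $\xi(n)$ are independent with density $f$. If $v$ is the neuron whose weight is nearest to $\xi(n+1)$, the algorithm is
\begin{equation}\label{alg}
\omega_i(n+1)=\omega_i(n)+\eta(n)\,\mathbf 1_{\{|i-v|\le s\}}\,(\xi(n+1)-\omega_i(n)).
\end{equation}
Given $0<\omega_1<\dots<\omega_N<1$, we index the cluster boundaries by half-integers $t\in\Z+\frac12$:
\[
b_t=\tfrac12(\omega_{t-1/2}+\omega_{t+1/2})\quad(1<t<N),\qquad b_t=0\quad(t<1),\qquad b_t=1\quad(t>N).
\]
Cluster $j$ is the interval $[b_{j-1/2},b_{j+1/2}]$, and its mass is $p_j=F(b_{j+1/2})-F(b_{j-1/2})$. Let $\mu(a,b)=\E(\xi\mid a<\xi<b)$.

\begin{Definition}
An ordered configuration is an \emph{equilibrium} if the mean increment in (\ref{alg}) vanishes, that is, if
\begin{equation}\label{eq}
\omega_i=\mu(b_{i-m},b_{i+m}),\qquad i=1,\dots,N.
\end{equation}
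For $0<\theta<1$, its \emph{effective number of clusters} $K_\theta$ is the least number of clusters whose total mass is at least $\theta$.
\end{Definition}

We also need the functions
\[
\Phi(x)=\frac{\int_0^xf^{2/3}}{\int_0^1f^{2/3}},\qquad \gamma=(F\circ\Phi^{-1})',\qquad
\Pi(x,y)=\frac{\sin\pi x}{2(\cosh\pi y-\cos\pi x)} .
\]
The last one is the Poisson kernel of the strip $0<x<1$. It is the density with which a planar Brownian motion started at $(x,0)$ leaves the strip at $(0,y)$. We set $\Pi=0$ outside the strip.

The \emph{Lorenz curve} of the data is $x\mapsto(F(x),\int_0^xuf(u)\,du)$. Its slope at the parameter $x$ is $x$, so it is strictly convex. For each $n\ge2$ choose parameters $0=y^n_0<\dots<y^n_n=1$ for which the inscribed polygon has the largest area. The tangent at an inner vertex is then parallel to the chord joining the adjacent vertices:
\begin{equation}\label{poly}
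y^n_k=\mu(y^n_{k-1},y^n_{k+1}),\qquad 0<k<n .
\end{equation}

\subsection{The theorems}

For uniform data and $s=1$ the linear system (\ref{eq}) appears in Kohonen \cite{K} and in Cottrell and Fort \cite{CF}, and Bouton and Pag\`es \cite{BP} gave an explicit form of its solution. For general data Ritter and Schulten \cite{RS} found that the density of the weights is proportional to $f^{2/3}$. Read cluster by cluster, this magnification law says that $p_j\approx\gamma(x_j)/N$. Ritter \cite{R} obtained the exponent $\frac23-\frac1{3(s^2+(s+1)^2)}$ for fixed $s$, and Dersch and Tavan \cite{DT} treated other neighborhood functions. These three derivations are formal. They assume that the weights depend smoothly on the index, which is the property in question here. We know of no earlier description of the clusters which is uniform in $N$ and $s$.

The link between equilibria and the algorithm is the following result of Bena\"{\i}m, Fort and Pag\`es \cite{BFP}; see also \cite[Theorem 2]{CFP}.

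\begin{Theorem}[\cite{BFP}]\label{known}
Let $f$ also be log-concave, and let $0<\eta(n)<1$, $\sum\eta(n)=\infty$, $\sum\eta(n)^2<\infty$. Then there is exactly one equilibrium, and from any increasing initial configuration the algorithm converges to it almost surely.
\end{Theorem}

Our results concern every equilibrium. For log-concave data they therefore describe the almost sure limit of the algorithm. We use the hypothesis
\begin{equation}\label{H}
\text{$f$ is log-concave,\quad or\quad $L\ge L_0$,}
\end{equation}
where $L_0$ is a sufficiently large constant depending only on $f$.

\begin{Theorem}[number of clusters]\label{count}
Assume (\ref{H}). For each $\theta\in(0,1)$ there are positive constants $c_\theta,C_\theta$, depending only on $f$ and $\theta$, such that every equilibrium satisfies
\[
c_\theta\min\Big(N,\frac{N^2}{s^2}\Big)\le K_\theta\le C_\theta\min\Big(N,\frac{N^2}{s^2}\Big).
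\]
\end{Theorem}

The next theorem gives the individual masses. For $1<j<N$ put
\begin{equation}\label{G}
G_j=\frac2{L^2}\sum_{k\in\Z}\Pi\Big(x_j,\frac{2(j-1-km)}{L}\Big).
\end{equation}
Since $\int\Pi(x,y)e^{iuy}dy=\sinh(u(1-x))/\sinh u$, Poisson summation gives
\begin{equation}\label{GF}
G_j=\frac1{N-1}\Big(1-x_j+2\sum_{k\ge1}\frac{\sinh (k\kappa(1-x_j))}{\sinh k\kappa}\cos\frac{2\pi k(j-1)}m\Big),
\qquad \kappa=\frac{\pi(N-1)}{m^2}.
\end{equation}

\begin{Theorem}[masses of the clusters]\label{profile}
Take any sequence of equilibria with $s\to\infty$ and $N/s\to\infty$. For every $\delta\in(0,\frac12)$,
\begin{equation}\label{prof}
\sum_{j:\ \delta\le x_j\le1-\delta}\big|\,p_j-\gamma(x_j)(G_j+G_{N+1-j})\big|\longrightarrow0,
\end{equation}
and the remaining clusters have total mass at most $C\delta+o(1)$. Moreover
\begin{equation}\label{iff}
\sum_{j=1}^N\Big|p_j-\frac{\gamma(x_j)}N\Big|\to0\qquad\text{if and only if}\qquad \frac{s}{\sqrt N}\to0 .
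\end{equation}
\end{Theorem}

The last theorem describes the staircase. Its risers are centered at the points of
\[
\mathcal R=(1+m\Z)\cup(N+m\Z).
\]
Let $D(t)$ be the distance from $t$ to $\mathcal R$. For $t\in(1,N)\setminus\mathcal R$ put
\[
k(t)=\Big\lceil\frac{t-1}m\Big\rceil,\qquad n(t)=k(t)+\Big\lceil\frac{N-t}m\Big\rceil .
\]
Both functions are constant between consecutive points of $\mathcal R$, and $L<n(t)<L+2$.

\begin{Theorem}[condensation]\label{cond}
There is a constant $C_0$, depending only on $f$, with the following property. If (\ref{H}) holds and $m^2\ge C_0(N-1)$, then every equilibrium satisfies
\begin{align}
\big|\omega_i-y^{n(i)}_{k(i)}\big|&\le \frac CL\,e^{-cD(i)/L}&&\text{for every neuron } i\notin\mathcal R,\label{c1}\\
\sum_{j:\ D(j)\ge rL}p_j&\le Ce^{-cr}&&\text{for every } r\ge1.\label{c2}
\end{align}
\end{Theorem}

\begin{remark}
Theorem \ref{profile} requires no relation between the rates at which $s$ and $N/s$ grow. The terms $G_j$ and $G_{N+1-j}$ are the waves sent by the two ends. They do not depend on the data, which enter only through the smooth factor $\gamma$.
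\end{remark}

\begin{remark}
If $s\gg\sqrt N$, then $D(i)/L$ is of order $s^2/N$ for a typical neuron. Its weight is exponentially close to a vertex of one of at most two polygons, and its cluster is exponentially small. The polygons are known objects. Equation (\ref{poly}) is the condition of Aghevli and Mehran \cite{AM} for the optimal grouping of incomes, and it is the reflection law of symplectic billiards \cite{AT}. The function $\Phi$ is the normalized affine arc length of the Lorenz curve, whose role in polygonal approximation is classical \cite{MV}. This is the idea behind Lemma \ref{affine} below.
\end{remark}

\subsection{Proofs}

We write $\zeta=m\varepsilon+\frac12\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent fair signs. Thus $\zeta$ is uniform on $\{\pm s,\pm(s+1)\}$.

\subsubsection{Two preliminary estimates}

\begin{Lemma}\label{window}
At any equilibrium $b_{t+2m}-b_t\le C/L$ for all $t$. Also $y^n_{k+1}-y^n_k\le C/n$.
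\end{Lemma}

\begin{proof}
Let $\lambda=1+\max|f'/f|$. Since $fe^{-\lambda x}$ decreases, $\mu(a,b)$ is at most the mean of the density proportional to $e^{\lambda x}$ on $[a,b]$. Under that density $e^{\lambda x}$ is uniformly distributed. Jensen's inequality, and the same argument after a reflection, give
\begin{equation}\label{jensen}
e^{\pm\lambda\mu(a,b)}\le\tfrac12(e^{\pm\lambda a}+e^{\pm\lambda b}).
\end{equation}
For an increasing function $g$ and $1\le i\le N$ put
\[
J_i(g)=\sum_j(m-|j-i|)_+\,\big(g(b_{j+1/2})-g(b_{j-1/2})\big).
\]
Subtracting and telescoping, we find with $t=i+\frac12$
\[
J_{i+1}(g)-J_i(g)=2\big(\E g(b_{t+\zeta})-g(b_t)\big).
\]
Let $g_+(x)=e^{\lambda x}$ and $g_-(x)=-e^{-\lambda x}$. By convexity, (\ref{eq}) and (\ref{jensen}),
\[
g_+(b_t)\le\tfrac12\big(g_+(\omega_i)+g_+(\omega_{i+1})\big)\le\E g_+(b_{t+\zeta}).
\]
So $J_i(g_+)$ is nondecreasing in $i$, and likewise $J_i(g_-)$ is nonincreasing. Both are comparable with $J_i(\mathrm{id})$. Hence
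\[
J_i(\mathrm{id})\le CJ_N(g_+)\le CJ_N(g_-)\le\frac CN\sum_{l=1}^NJ_l(g_-)\le\frac{Cm^2}N .
\]
The clusters with $|j-i|\le m/2$ therefore have total length at most $C/L$. Any $2m$ consecutive clusters are covered by three such groups.

By (\ref{poly}) and (\ref{jensen}) the increments of $g_+(y^n_k)$ are nondecreasing in $k$, and those of $g_-(y_k^n)$ are nonincreasing. The same chain of inequalities proves the second claim.
\end{proof}

\begin{Lemma}\label{affine}
The function $\rho(a,b)=\Phi(\mu(a,b))-\frac12(\Phi(a)+\Phi(b))$ satisfies $|\rho|\le C|b-a|^4$ and $|\nabla\rho|\le C|b-a|^3$.
\end{Lemma}

\begin{proof}
Write $a=x-h$, $b=x+h$. The function
\[
\mu(x-h,x+h)=x+h\,\frac{\int_{-1}^1uf(x+hu)\,du}{\int_{-1}^1f(x+hu)\,du}=x+\frac{f'(x)}{3f(x)}h^2+O(h^4)
\]
is of class $C^4$ and even in $h$, and so is $\rho$. The coefficient of $h^2$ in $\rho$ is $\Phi'f'/(3f)-\Phi''/2=0$. Thus $\rho$ and its first three derivatives in $h$ vanish on $h=0$. Apply Taylor's formula in $h$ to $\rho$, $\partial_h\rho$ and $\partial_x\rho$.
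\end{proof}

\subsubsection{Proof of Theorem \ref{cond}}

For $t\in\frac12\Z$ let $z_t=\omega_t$ if $t\in\{1,\dots,N\}$, and $z_t=b_t$ if $t$ is a half-integer. At the other integers put $z_t=0$ for $t<1$ and $z_t=1$ for $t>N$.

\medskip\noindent\emph{Step 1: a rectangle.}
Let $\alpha<\beta$ be consecutive points of $\mathcal R$ in $[1-m,1]$. For $\alpha<\phi<\beta$ the points $t=\phi+km$ lying in $(1,N)$ have $k(t)=k$ and a common value $n(t)=n$. They are those with $0<k<n$. Every neuron outside $\mathcal R$ is obtained in this way. Write $y_k=y^n_k$.

We consider pairs $(k,\phi)$ with $0<k<n$ and $\phi\in\frac12\Z$. We call such a pair an \emph{interior point} if $\alpha<\phi<\beta$, and a \emph{side point} if $\phi\in\{\alpha,\beta\}$. We shall define an error $V(k,\phi)\ge0$, a positive function $g$ on $\{0,\dots,n\}$ with $\max g\le2\min g$, and numbers $a\ge c/L$ and $\vartheta>0$ with $\vartheta\cosh(a/2)<1$. They will have three properties.
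\begin{enumerate}
\item[(i)] $V(0,\phi)=V(n,\phi)=0$ for $\alpha<\phi<\beta$.
\item[(ii)] At an interior point where $t=\phi+km$ is a half-integer,
$V(k,\phi)\le\frac12\big(V(k,\phi-\frac12)+V(k,\phi+\frac12)\big)$.
\item[(iii)] At an interior point where $t$ is an integer, the two inequalities $V(k\pm1,\phi)\le Ag(k\pm1)$ imply $V(k,\phi)\le\vartheta Ag(k)$.
\end{enumerate}

Suppose first that $L\ge L_0$. Fix an even integer $d\ge2$ with $(d-1)\min\Phi'^2\ge\max|\Phi''|$, and put
\[
V(k,\phi)=\big(\Phi(z_{\phi+km})-\Phi(y_k)\big)^d .
\]
Property (i) is clear. The function $x\mapsto(\Phi(x)-\Phi(y_k))^d$ is convex, which gives (ii). For integer $t$, apply $\Phi$ to (\ref{eq}) and (\ref{poly}) and subtract. By Lemmas \ref{window} and \ref{affine}, $|\nabla\rho|\le CL^{-3}$ on the segment from $(z_{t-m},z_{t+m})$ to $(y_{k-1},y_{k+1})$. Therefore
\[
V(k,\phi)\le(1+CL^{-3})\,\tfrac12\big(V(k-1,\phi)+V(k+1,\phi)\big).
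\]
So (iii) holds with $g(k)=\cos(k/n)$ and $\vartheta=(1+CL^{-3})\cos(1/n)$. With $a=1/n$ we have
\[
\vartheta\cosh(a/2)\le(1+CL^{-3})e^{-3/(8n^2)}<1
\]
if $L_0$ is large. This fixes $L_0$.

Suppose now that $L<L_0$ and $f$ is log-concave. Put $V(k,\phi)=|z_{\phi+km}-y_k|$, so that (i) and (ii) hold. The partial derivatives of $\mu(u,w)$ are
\[
\mu_u=\frac{f(u)(\mu-u)}{\int_u^wf}\ge0,\qquad \mu_w=\frac{f(w)(w-\mu)}{\int_u^wf}\ge c_1>0,
\]
where $c_1$ depends only on $f$. An integration by parts gives
\[
\mu_u+\mu_w=1+\mathrm{Cov}\big(\xi,(\log f)'(\xi)\mid u<\xi<w\big)\le1 .
\]
Hence for integer $t$ we have $V(k,\phi)\le e_-V(k-1,\phi)+e_+V(k+1,\phi)$, with $e_-\ge0$, $e_+\ge c_1$ and $e_-+e_+\le1$. Let $B=2/c_1$ and $g(k)=2B^n-B^k$. Then
\[
e_-g(k-1)+e_+g(k+1)\le2B^n-2B^k\le(1-\tfrac12B^{-n})\,g(k).
\]
This is (iii) with $\vartheta=1-\frac12B^{-n}$. Since $n<L_0+2$, we may take for $a$ a small constant.

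\medskip\noindent\emph{Step 2: a maximum principle.}
Divide $V(k,\phi)$ by $g(k)\cosh\big(a(\phi-\frac{\alpha+\beta}2)\big)$. Let $A_0$, $A_1$, $A_2$ be the maxima of this ratio over the side points, the interior points with integer $t$, and the other interior points (zero for an empty set). By (i) and (iii), $A_1\le\vartheta A_2$. By (ii), $A_2\le\cosh(a/2)\max(A_0,A_1)$. It follows that $A_1\le A_0$. So at an interior point with integer $t$,
\begin{equation}\label{mp}
V(k,\phi)\le4e^{-aD(t)}\max_{\text{side points}}V .
\end{equation}

\medskip\noindent\emph{Step 3: the side values.}
By Lemmas \ref{window} and \ref{affine} the second differences of $\Phi(y_k)$ are $O(n^{-4})$, so $|\Phi(y_k)-k/n|\le Cn^{-2}$. At interior and side points $(k-1)/L\le x_t\le k/L$, and hence $|\Phi(y_k)-x_t|\le C/L$. Let $M=\max_{1\le t\le N}|\Phi(z_t)-x_t|$. In both cases (\ref{mp}) gives
\begin{equation}\label{boot}
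\big|\omega_i-y^{n(i)}_{k(i)}\big|\le C(M+L^{-1})\,e^{-cD(i)/L}.
\end{equation}
The set $\mathcal R$ has at most two points in each period $m$. So every $t\in[1,N]$ is within $2m$ of a neuron $i$ with $D(i)\ge m/4-\frac12$. Applying (\ref{boot}) to this neuron and using Lemma \ref{window}, we get
\[
M\le C/L+C(M+L^{-1})\,e^{-cm/L}.
\]
Our hypothesis is $m/L\ge C_0$. If $C_0$ is large then $M\le C/L$, and (\ref{boot}) becomes (\ref{c1}).

Finally, $\mathcal R$ cuts $[1,N]$ into at most $2L+1$ intervals. In each of them the clusters with $D(j)\ge rL\ge2$ are consecutive. By (\ref{c1}) they lie between two weights which are within $CL^{-1}e^{-cr}$ of the same vertex. Summing over the intervals gives (\ref{c2}). \qed

\subsubsection{Comparison with a random walk}

Let $P$ be the transition kernel of the walk on $\Z$ with steps $\zeta$. Let $H$ be the kernel of the same walk held inside the network,
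\[
Z\longmapsto\min(N,\max(1,Z+\zeta)),
\]
and let $\varpi$ be its stationary law. We write $\|\cdot\|$ for the $\ell^1$ norm and put
\[
q_j=\Phi(b_{j+1/2})-\Phi(b_{j-1/2}).
\]
For uniform data $q=\varpi$ exactly. This is an instance of Siegmund's duality between absorbing and reflecting barriers \cite{S}. For other data we have the following estimate.

\begin{Lemma}\label{tv}
At any equilibrium $\|q-\varpi\|\le C(L^{-1/2}+s^{-1})$.
\end{Lemma}

\begin{proof}
\emph{Step 1: two couplings.} For every signed measure $\sigma$ of total mass zero,
\begin{equation}\label{mix}
\|\sigma H^n\|\le Ce^{-cn/L^2}\|\sigma\|.
\end{equation}
Indeed, drive the chains from all starting points with the same steps. Their order is preserved, and they have all merged once the sum of the steps has modulus at least $N-1$. By Wald's identity the expected time for this is at most $(N+s)^2/m^2\le CL^2$. So they merge within $CL^2$ steps with probability at least $\frac12$. This gives (\ref{mix}) and the uniqueness of $\varpi$.

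Next, for $1\le j<N$,
\begin{equation}\label{adj}
\|(\delta_j-\delta_{j+1})H^n\|\le C(n+1)^{-1/2}.
\end{equation}
Here we give the two chains the same $\varepsilon$ and opposite $\varepsilon'$ until they meet. At each step their distance changes by a fair sign, and holding them inside the network can only reduce it. They thus meet no later than a simple random walk from $1$ reaches $0$.

\emph{Step 2: $q$ is almost stationary.} Let $\rho_i=\rho(b_{i-m},b_{i+m})$ and $Q=\sum q_j^2$. For $t=i+\frac12\in(1,N)$, equation (\ref{eq}) gives
\[
\Phi(b_t)=\E\Phi(b_{t-\zeta})+r'_t+r''_t,
\]
where
\[
r'_t=\tfrac12(\rho_i+\rho_{i+1}),\qquad r''_t=\Phi(b_t)-\tfrac12\big(\Phi(\omega_i)+\Phi(\omega_{i+1})\big).
\]
Set $r'_t=r''_t=0$ for the other $t$. On $(1,N)$ the distribution functions of $q$ and $qH$ are $\Phi(b_t)$ and $\E\Phi(b_{t-\zeta})$, and elsewhere they agree. Hence
\[
q-qH=\sum_t(r'_t+r''_t)(\delta_{t-1/2}-\delta_{t+1/2}).
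\]
By Lemmas \ref{window} and \ref{affine} and the monotonicity of $b$, the part containing $r'$ has norm at most
\[
2\max_i|\rho_i|+\sum_i|\rho_{i+1}-\rho_i|\le CL^{-3}.
\]
Also $|r''_t|\le C(\omega_{i+1}-\omega_i)^2\le Cq_i^2$, so $\sum|r''_t|\le CQ$. To the first part we apply (\ref{mix}). To the second we apply (\ref{adj}) for half of the time and (\ref{mix}) for the rest. We obtain
\[
\|(q-qH)H^n\|\le C\big(L^{-3}+Q(n+1)^{-1/2}\big)e^{-cn/L^2},
\]
and by summation
\begin{equation}\label{two}
\|q-qH^n\|\le C(nL^{-3}+Q\sqrt n),\qquad \|q-\varpi\|\le C(L^{-1}+LQ).
\end{equation}

\emph{Step 3: a bound on $Q$.} Lemma \ref{window} gives $Q\le\max q_j\le C/L$, which just fails to be enough. To improve it, take $n=\lceil L\rceil$. By (\ref{two}), $\|q-qH^n\|\le CL^{-1/2}$.

Let $S_k$ be the partial sums of the steps. The held walk and the free walk agree up to time $n$ unless the starting point is within $\max_{k\le n}|S_k|$ of an end. By Lemma \ref{window} and Doob's inequality, under the initial law $q$ this has probability at most
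\[
\frac CL\,\E\Big(1+\frac1m\max_{k\le n}|S_k|\Big)\le\frac{C\sqrt n}L .
\]
Thus $\|q-qP^n\|\le CL^{-1/2}$.

Conditionally on the signs $\varepsilon$, the law of $S_n$ is a shifted binomial law. It is unimodal with maximum at most $Cn^{-1/2}$. Cut $\Z$ into blocks of $s$ consecutive integers. The maximum of this law on a block is at most its mean there plus its variation there. So the block maxima add up to at most $s^{-1}+Cn^{-1/2}$. Any $s$ consecutive indices have $q$-mass at most $C/L$, and therefore
\[
\max_j(qP^n)_j\le\frac CL\,(s^{-1}+L^{-1/2}).
\]
It follows that
\[
Q\le\max_j(qP^n)_j+\|q-qP^n\|\max_jq_j\le\frac CL\,(s^{-1}+L^{-1/2}).
\]
Insert this in the second inequality of (\ref{two}).
\end{proof}

\begin{Lemma}\label{llt}
Let $s\to\infty$ and $L\to\infty$. Then the law of $x_j$ under $\varpi$ tends to the uniform law on $[0,1]$, and for each $\delta>0$
\[
\sum_{j:\ \delta\le x_j\le1-\delta}|\varpi_j-G_j-G_{N+1-j}|\to0 .
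\]
\end{Lemma}

\begin{proof}
Let $(Z_n)_{n\le0}$ be the stationary chain. Now let $S_n=mX_n+\frac12Y_n$ be the sum of the last $n$ steps $\zeta$ before time $0$, so that $X$ and $Y$ are independent simple random walks. Let $\tau$ be the least $n\ge0$ with $Z_{-n}\in\{1,N\}$, and let $E=\{Z_{-\tau}=1\}$. Then $Z_0=Z_{-\tau}+S_\tau$.

\emph{Step 1: the weak limit.} We first read $E$ and $\tau$ from the path $S$, by the backward construction familiar from queueing theory \cite{Lo}. Let $R$ be the first time at which $\max_{n\le R}S_n-\min_{n\le R}S_n\ge N-1$. Suppose that $S_R$ is a new minimum, and let $k$ be the first point where $S$ attains its maximum on $[0,R]$. Our chain lies below the chain which starts from $N$ at time $-R$ and is held at $1$ only. So
\[
Z_{-k}\le\max\Big(N+S_R-S_k,\ \max_{k\le n<R}(1+S_n-S_k)\Big)=1 .
\]
For $n<k$ the numbers $1+S_k-S_n$ lie strictly between $1$ and $N$, and so they equal $Z_{-n}$. Hence $E$ occurs and $\tau=k$. Symmetrically, if $S_R$ is a new maximum, then $E$ fails and $\tau$ is the first point of minimum.

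Rescale time by $L^2$. By Donsker's theorem $(X/L,Y/L)$ tends to a planar Brownian motion $(W,W')$. Since $m\to\infty$, the path $S/(N-1)=X/L+Y/(2mL)$ tends to $W$. The functional just described is continuous at almost every Brownian path, because the range exceeds $1$ immediately after reaching it and the extrema are attained only once. Therefore
\[
(\mathbf 1_E,\ \tau/L^2,\ X_\tau/L,\ Y_\tau/L)\Longrightarrow(\mathbf 1_{E_\infty},\ T,\ W_T,\ W'_T),
\]
where $E_\infty$ and $T$ are functions of $W$.

To identify them, apply the same argument to the held walk with steps $\pm1$, which has the same limit $(\mathbf 1_{E_\infty},T,W_T)$. Its kernel is symmetric, so it is reversible with uniform stationary law. Seen backward, it is a simple random walk from a uniform point, run until it meets an end. Consequently we may take $T$ to be the exit time from $(0,1)$ of a Brownian motion started at a uniform point $x$, and $E_\infty$ to be exit at $0$. Then $W_T=x$ on $E_\infty$ and $W_T=x-1$ otherwise. This proves the first claim. As $W'$ is independent of $W$, it also shows that on $E_\infty$ the pair $(W_T,W_T')$ has density $\Pi$.

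\emph{Step 2: the local limit.} On the lattice of pairs $(k,l)$ with $k+l$ even define
\[
\nu(k,l)=\Pr(E,\ X_\tau=k,\ Y_\tau=l).
\]
Fix $u>0$ and put $n=\lfloor uL^2\rfloor$. Let $\chi$ be the average of the laws of $(X_n,Y_n)$ and $(X_{n+1},Y_{n+1})$. If $\tau>n$, the last visit to an end is the same whether it is seen from time $0$, $-n$ or $-n-1$. By stationarity and the independence of the steps,
\[
\|\nu-\nu*\chi\|\le2\Pr(\tau\le n).
\]
Let $\varphi_u$ be the centered Gaussian density in the plane with covariance $uI$. By the de Moivre--Laplace theorem, $\chi(k,l)=2L^{-2}(\varphi_u(k/L,l/L)+o(1))$ uniformly on the lattice. The translates of $\varphi_u$ are uniformly bounded and Lipschitz, so Step 1 gives, again uniformly,
\[
(\nu*\chi)(k,l)=2L^{-2}\big((\Pi*\varphi_u)(k/L,l/L)+o(1)\big).
\]
For a compact rectangle $\mathcal A$ in the open strip we conclude that
\[
\limsup\sum_{(k,l)\in L\mathcal A}\Big|\nu(k,l)-\frac2{L^2}\Pi\Big(\frac kL,\frac lL\Big)\Big|
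\le2\Pr(T\le u)+\int_{\mathcal A}|\Pi*\varphi_u-\Pi| .
\]
Letting $u\to0$, we see that the left side is zero.

\emph{Step 3: return to the network.} On $E$ we have $Z_0=1+mX_\tau+\frac12Y_\tau$. So
\[
\Pr(E,\ Z_0=j)=\sum_k\nu(k,l),\qquad l=2(j-1-km),\qquad x_j=\frac kL+\frac l{2mL}.
\]
We compare this with (\ref{G}) term by term, for $\delta\le x_j\le1-\delta$. Fix $A\ge1$. For the $O(L^2)$ terms with $|l|\le AL$ we have $x_j-k/L\to0$ uniformly, and their total error tends to zero by Step 2.

The terms with $|l|>AL$ have $\nu$-mass at most $\Pr(|W_T'|\ge A)+o(1)$. Their contribution to $\sum_jG_j$ is at most $Ce^{-\pi A}$, because each $l$ occurs with at most $L+1$ values of $k$, and $\Pi(x,y)\le Ce^{-\pi|y|}$ for $|y|\ge1$. Letting $A\to\infty$ we get
\[
\sum_{j:\ \delta\le x_j\le1-\delta}|\Pr(E,\ Z_0=j)-G_j|\to0 .
\]
By symmetry the complement of $E$ contributes $G_{N+1-j}$.
\end{proof}

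\subsubsection{Proof of Theorem \ref{profile}}

By Lemma \ref{tv}, both statements of Lemma \ref{llt} hold with $q$ in place of $\varpi$. The first of them gives $\max_j|\Phi(b_{j\pm1/2})-x_j|\to0$. Since
\[
p_j=\int_{\Phi(b_{j-1/2})}^{\Phi(b_{j+1/2})}\gamma(x)\,dx
\]
and $\gamma$ is continuous and positive, $p_j=(\gamma(x_j)+o(1))\,q_j$ uniformly in $j$. This proves (\ref{prof}) and the bound on the remaining mass.

If $s/\sqrt N\to0$ then $\kappa\to\infty$. By (\ref{GF}), $N(G_j+G_{N+1-j})\to1$ uniformly for $\delta\le x_j\le1-\delta$. As $\delta$ is arbitrary, the sum in (\ref{iff}) tends to zero.

Otherwise we pass to a subsequence with $\kappa\to\kappa_0<\infty$. If $\kappa_0=0$, then by (\ref{c2}) half of the mass lies in $O(L^2)=o(N)$ clusters, so the sum in (\ref{iff}) does not tend to zero. If $\kappa_0>0$, multiply $p_j-\gamma(x_j)/N$ by $\gamma(x_j)^{-1}\cos(2\pi(j-1)/m)$ and sum over $\frac18\le x_j\le\frac14$. We may replace $p_j$ according to (\ref{prof}). The series (\ref{GF}) converge uniformly there, and on averaging over the period $m=o(N)$ only the terms $k=1$ remain. The result is
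\[
\int_{1/8}^{1/4}\frac{\sinh(\kappa_0(1-x))+\cos(2\pi L)\sinh(\kappa_0x)}{\sinh\kappa_0}\,dx+o(1),
\]
which stays away from zero. \qed

\subsubsection{Proof of Theorem \ref{count}}

Put $N_*=L\min(m,L)$. This number is comparable with $\min(N,N^2/s^2)$.

If $m<C_0L$ then $K_\theta\le N\le CN_*$. If $m\ge C_0L$, choose $r\ge1$ so that the right side of (\ref{c2}) is at most $1-\theta$. There are at most $CrL^2$ neurons with $D(j)<rL$, and so $K_\theta\le C_\theta N_*$.

Suppose that the lower bound fails. Then $K_\theta/N_*\to0$ along some sequence of equilibria. By Lemma \ref{window}, $K_\theta\ge c\theta L$. Hence $\min(m,L)\to\infty$, and Theorem \ref{profile} applies. For $\delta\le x\le1-\delta$ we have $\Pi(x,y)\le C_\delta e^{-\pi|y|}$. So in this range (\ref{G}) gives
\[
G_j\le C_\delta L^{-2}(1+L/m)\le C_\delta/N_* .
\]
The mass of any $K_\theta$ clusters is then at most $C\delta+C_\delta K_\theta/N_*+o(1)$. For small $\delta$ this is eventually less than $\theta$, a contradiction. \qed

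\section{Numerical examples}

Both examples have uniform data and are solved exactly.

First take $N=10$ and $s=1$, the case tabulated in \cite{BCT}. Substitution in (\ref{eq}) shows that
\[
(\omega_1,\dots,\omega_5)=\tfrac1{840}(89,\,131,\,225,\,299,\,381),\qquad\omega_{11-i}=1-\omega_i .
\]
The first three weights differ from the grid $0.05,\,0.15,\,0.25$ by $0.0560$, $0.0060$ and $0.0179$. The errors reported in \cite[Table 5]{BCT} after $250000$ iterations are $0.0560$, $0.0062$ and $0.0178$. These errors thus belong to the limit itself, and no learning parameter will remove them. Their oscillation is the beginning of the boundary wave.

Now take $N=2s+2$, so that the radius is about half of the network. Here $L=2$ and $n(t)=3$, and by Theorem \ref{cond} the weights condense at $\frac13$ and $\frac23$. For $i\le s+1$ equation (\ref{eq}) reads $4\omega_i=\omega_{i+s}+\omega_{i+s+1}$. By uniqueness $\omega_{N+1-i}=1-\omega_i$. With $a_i=\omega_i-\frac13$ and $e_i=\omega_{s+2-i}-\frac13$ we get
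\[
4a_i=-(e_{i-1}+e_i),\qquad4e_i=-(a_i+a_{i+1})\qquad(1\le i\le s+1),\qquad e_0+e_1=\tfrac13 .
\]
Thus $e_{i-1}+e_{i+1}=14e_i$ for $1\le i\le s$. Since the $e_i$ are bounded, as $s\to\infty$
\[
e_i\to\frac{r^i}{3(1+r)},\qquad a_i\to-\frac{r^{i-1}}{12},\qquad r=7-4\sqrt3 .
\]
The limiting masses in the left half of the network are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$j$&$1$&$2$&$3$&$\cdots$&$s-1$&$s$&$s+1$\\ \hline
$p_j$&$0.2887$&$0.0415$&$0.0030$&$\cdots$&$0.0008$&$0.0111$&$0.1547$\\ \hline
\end{tabular}
\end{center}
The clusters $1,2,s,s+1$ and their mirror images, eight in all, hold more than $99\%$ of the data for all large $N$.

\section{Application to the classification of data}

The theorems cover Gaussian data truncated to an interval, a natural model for the logarithms of expression levels considered in \cite{BCT}. They have three practical consequences.

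The first is a limit on the radius. By (\ref{GF}), the first harmonic sent by each end reaches the middle of the network with relative amplitude $1/\cosh(\kappa/2)$. This is $0.004$ for $m=\frac12\sqrt{N-1}$, but $0.40$ for twice this radius and $0.93$ for four times. The three pairs of \cite{BCT} quoted in the Introduction have $m/\sqrt{N-1}=0.50$, $0.46$ and $0.50$, so they lie just below the transition.

The second concerns empty classes. Suppose that $M$ independent data are classified by an equilibrium in the range of Theorem \ref{cond}. By (\ref{c2}) the expected number of nonempty clusters is at most $CrL^2+CMe^{-cr}$ for every $r\ge1$, and hence at most
\[
C\,\frac{N^2}{s^2}\log\Big(e+\frac{Ms^2}{N^2}\Big).
\]
The map then shows groups of populated neurons separated by runs of almost empty ones. Such a pattern suggests distinct populations, but it appears even when the data are uniform.

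The third concerns the shape of the neighborhood. With the Gaussian function $\exp(-(i-v)^2/\sigma^2)$, the equilibrium weight $\omega_i$ is the mean of $\xi$ under the law tilted by this factor, where $v=v(\xi)$ is the winner. Regard $i$ as a real parameter. The derivative of this mean is $2\sigma^{-2}\mathrm{Cov}(\xi,v)$, whose modulus is at most $N/(2\sigma^2)$. If $\sigma$ is a fixed fraction of $N$, consecutive weights therefore differ by $O(1/N)$. With a step neighborhood of the same width we have seen gaps which do not tend to zero. The staircase is caused by the sharp edge of the neighborhood.

\section{Conclusion}

A one-dimensional Kohonen network with a step neighborhood uses a positive fraction of its neurons exactly when $s=O(\sqrt N)$. For larger radii the effective number of clusters is of order $(N/s)^2$, and most weights gather at no more than about $2N/s$ points determined by the Lorenz curve. For growing $s$ and $N/s$, the $2/3$ magnification law describes the individual clusters exactly when $s=o(\sqrt N)$, and formula (\ref{prof}) replaces it in general.

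The proofs require a smooth density bounded away from zero on a compact interval, so unbounded data are not covered. They also concern the limit of the learning process. It would be interesting to know how the fluctuations due to a small constant learning parameter change the width of the risers.

\begin{thebibliography}{99}

\bibitem{AM} B. B. Aghevli, F. Mehran, Optimal grouping of income distribution data, J. Amer. Statist. Assoc. 76 (1981), 22--26.

\bibitem{AT} P. Albers, S. Tabachnikov, Introducing symplectic billiards, Adv. Math. 333 (2018), 822--867.

\bibitem{BFP} M. Bena\"{\i}m, J.-C. Fort, G. Pag\`es, Convergence of the one-dimensional Kohonen algorithm, Adv. Appl. Probab. 30 (1998), 850--869.

\bibitem{BCT} D. Bianchi, R. Calogero, B. Tirozzi, Kohonen neural networks and genetic classification, arXiv:0809.4755.

\bibitem{BP} C. Bouton, G. Pag\`es, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, Stochastic Process. Appl. 47 (1993), 249--274.

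\bibitem{CF} M. Cottrell, J.-C. Fort, \'Etude d'un processus d'auto-organisation, Ann. Inst. H. Poincar\'e Probab. Statist. 23 (1987), 1--20.

\bibitem{CFP} M. Cottrell, J.-C. Fort, G. Pag\`es, Theoretical aspects of the SOM algorithm, Neurocomputing 21 (1998), 119--138; arXiv:0704.1696.

\bibitem{DT} D. R. Dersch, P. Tavan, Asymptotic level density in topological feature maps, IEEE Trans. Neural Networks 6 (1995), 230--236.

\bibitem{EOS} E. Erwin, K. Obermayer, K. Schulten, Self-organizing maps: stationary states, metastability and convergence rate, Biol. Cybern. 67 (1992), 35--45.

\bibitem{K} T. Kohonen, Self-Organization and Associative Memory, Springer, 1984.

\bibitem{Lo} R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, Proc. Cambridge Philos. Soc. 58 (1962), 497--520.

\bibitem{MV} D. E. McClure, R. A. Vitale, Polygonal approximation of plane convex bodies, J. Math. Anal. Appl. 51 (1975), 326--358.

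\bibitem{R} H. Ritter, Asymptotic level density for a class of vector quantization processes, IEEE Trans. Neural Networks 2 (1991), 173--175.

\bibitem{RS} H. Ritter, K. Schulten, On the stationary state of Kohonen's self-organizing sensory mapping, Biol. Cybern. 54 (1986), 99--106.

\bibitem{S} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Ann. Probab. 4 (1976), 914--924.

\end{thebibliography}

\end{document}
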